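# PRESCRIBED CONVERGENCE OF NEWTON'S METHOD FOR A MATRIX EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method, started at $Q$, for the equation $X+A^*X^{-1}A=Q$ of order $m$, when the numerical radius of $Q^{-1/2}AQ^{-1/2}$ is at most $(1-\delta)/2$. Let $\delta$ be small and $1/\delta\le m\le\exp(\delta^{-c})$, where $c>0$ is an absolute constant. We show that a diagonal block of the error can be made to follow any decreasing sequence of positive definite matrices, exactly, for $c\log(1/\delta)\log m$ steps. The block must have order at most $\delta^{-c}$, and the decrements and the last term must lie between $\delta^cI$ and $\delta^{-c}I$. The length is best possible up to a constant factor. In this range of $m$, the worst-case number of Newton steps is therefore of exact order $\log(1/\delta)\log m$.

## 1. Introduction

This paper is about the behaviour of Newton's method for the matrix equation

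$$X+A^*X^{-1}A=Q, \tag{1.1}$$

where $A$ and $Q$ are complex $m\times m$ matrices and $Q$ is Hermitian positive definite. Inequalities between Hermitian matrices refer to the positive semidefinite order.

Let $r(\cdot)$ be the numerical radius. We call $1-2r(Q^{-1/2}AQ^{-1/2})$ the *gap* of (1.1). It is the largest $\delta$ for which

$$\psi(z)=Q-zA-\bar zA^*\ge\delta Q,\qquad |z|=1.$$

If the gap is positive, then (1.1) has a maximal solution $X_+>0$ (see [1]), and $X_+^{-1}A$ has spectral radius less than one [6, Thm. 6.4]. Guo and Lancaster [6] studied the following iteration.

**Algorithm 1.1** (Newton's method). Let $X_0=Q$. For $k\ge0$, put $L_k=X_k^{-1}A$ and determine $X_{k+1}$ from

$$X_{k+1}-L_k^*X_{k+1}L_k=Q-2L_k^*A.$$

They showed that the iterates decrease to $X_+$, quadratically when the gap is positive, and they recommended the method for equations with a small gap. Quadratic convergence describes only the last few steps. We ask how many steps can come before these, and whether the iterates obey any law other than monotonicity in the meantime.

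Algorithm 1.1 is a case of Hewer's iteration [7], or policy iteration for linear quadratic control. Global linear estimates for that iteration are given in [3], [8] and [11]. The explicit bound in [3] depends polynomially on the conditioning. These are upper estimates, and they do not tell us how slow the method can really be. Slow examples are known in other settings, such as Newton's method for positive polynomial systems [2] and policy iteration for Markov decision processes [4]. The equation (1.1) can also be solved by cyclic reduction [9], to which we return at the end.

Our main result is the following. It is in the spirit of the theorem of Greenbaum, Pták and Strakoš [5] on the convergence curves of GMRES, but the conditioning is kept under control.

**Theorem 1.2.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $m\ge1/\delta$. Let $n\ge1$ and $\bar k\ge0$ be integers with*

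$$n,\ \bar k\le\delta^{-c},\qquad \bar k\le c\log(1/\delta)\log m.$$

*Let $Y_0,\dots,Y_{\bar k}$ and $Y_{\bar k+1}=I$ be Hermitian matrices of order $n$ such that*

$$\delta^cI\le Y_k-Y_{k+1}\le\delta^{-c}I,\qquad 0\le k\le\bar k.$$

*Then there is an equation (1.1) of order $m$, with gap at least $\delta$ and $X_+=I$, for which Algorithm 1.1 gives iterates of the form*

$$X_k=Y_k\oplus X_k',\qquad 0\le k\le\bar k.$$

The gap and the algorithm are invariant under congruence. By scaling the second block we can therefore also prescribe the error norms $\|X_k-X_+\|=\|Y_k-I\|$.

The length $\log(1/\delta)\log m$ cannot be improved, because of the next estimate. Its proof is short, and we also need it for the construction.

**Theorem 1.3.** *Let (1.1) have gap at least $\delta>0$, and put $\ell=1+\log(1+1/\delta)$. If $k\ge\ell\log(4m\ell/\delta)$, then*

$$0\le X_{k+j}-X_+\le 2^{-2^j}\delta X_+,\qquad j\ge0.$$

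Let $N(m,\delta)$ be the least $k$ such that $X_k\le2X_+$ for every equation of order $m$ and gap at least $\delta$.

**Corollary 1.4.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\delta$ and $1/\delta\le m\le\exp(\delta^{-c})$,*

$$c\log(1/\delta)\log m\le N(m,\delta)\le C\log(1/\delta)\log m.$$

To prove Theorem 1.2 we build equations, called timers, in which one scalar quantity stays near 1 until a chosen step and then collapses. Two constructions are alternated. The first lengthens a timer by about $\log^2(1/\delta)$ steps, but worsens the conditioning. The second restores the conditioning, at the price of many copies of the shorter timers. Each round multiplies the order by a power of $1/\delta$, so there is room for about $\log m/\log(1/\delta)$ rounds.

Section 2 collects identities for the error, and Section 3 proves Theorem 1.3. In Section 4 we explain how equations are joined together. Sections 5 and 6 contain the two constructions, which are combined in Section 7.

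We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\int$ for the mean over the unit circle. Logarithms are natural. The letters $C,c$ denote positive absolute constants which may change from line to line.

## 2. Preliminaries on the error equation

Let $B$ be a square matrix with $\rho(B)<1$, and let $G=bb^*$ have the same order. For $E\ge0$ put

$$S_E=I+b^*Eb,\qquad J_E=S_E^{-1}b^*E,\qquad K_E=J_EB,$$

$$L_E=B-bK_E=(I+GE)^{-1}B.$$

For Hermitian $F$ define

$$
\begin{aligned}
\Gamma(E,F)&=(I-bJ_E)^*F(I-bJ_E)+J_E^*J_E\\
&=(I+EG)^{-1}(F+EGE)(I+GE)^{-1},\\
\mathcal D(E,F)&=F-B^*\Gamma(E,F)B=F-L_E^*FL_E-K_E^*K_E.
\end{aligned}
$$

Since $\|(I+GE)^{-1}\|\le1+\|G\|\|E\|$, these expressions have Lipschitz constants which are polynomial in the norms of their arguments. This includes the dependence of $\mathcal D$ on $B$ and $G$.

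For $F\ge0$, the matrix $\Gamma(F,F)=F^{1/2}(I+F^{1/2}GF^{1/2})^{-1}F^{1/2}$ decreases as $G$ increases. Completing the square gives

$$|u|^2+(y+bu)^*F(y+bu)=y^*\Gamma(F,F)y+|S_F^{1/2}(u+J_Fy)|^2. \tag{2.1}$$

Hence $\Gamma(E,F)=\Gamma(F,F)+(J_E-J_F)^*S_F(J_E-J_F)$. Also $S_F(J_E-J_F)=b^*(E-F)(I-bJ_E)$. It follows that

$$\frac{F}{1+\|G\|\|F\|}\le\Gamma(F,F)\le\Gamma(E,F)\le F+\|G\|\|E\|^2I, \tag{2.2}$$

where only the last inequality requires $F\le E$.

Put $q_S(x,y)=x^*Sy+y^*Sx-x^*Sx$, for vectors or matrices $x,y$. From (2.1) we get, for $E,F\ge0$ and any $B$,

$$
\begin{aligned}
|u|^2+x^*\mathcal D(E,F)x&+(Bx+bu)^*F(Bx+bu)-x^*Fx\\
&=q_{S_F}(u+K_Ex,\ u+K_Fx).
\end{aligned}\tag{2.3}
$$

Let $\chi(z)=(I-zB)^{-1}b$ and $U_E(z)=I+zK_E\chi(z)$. The choice $x=z\chi u$ gives

$$I+\chi^*\mathcal D(E,F)\chi=q_{S_F}(U_E,U_F),\qquad |z|=1. \tag{2.4}$$

Apart from normalization, this is the relation behind Wilson's method for spectral factorization [12], [13]. We have $\det U_E=\det(I-zL_E)/\det(I-zB)$. So if $\rho(L_E)<1$, then $U_E^{-1}$ is analytic on the closed disk, and

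$$U_E^{-*}\big(I+\chi^*\mathcal D(E,F)\chi\big)U_E^{-1}=2\operatorname{Re}(S_FU_FU_E^{-1})-S_F. \tag{2.5}$$

The mean of (2.5) is $S_F$, and its Fourier coefficients of positive index then determine $U_F$.

We call $E\ge0$ *admissible for* $H\ge0$ if $\mathcal D(E,E)\ge H$. The next lemma is the standard monotonicity argument (cf. [7]).

**Lemma 2.1.** *Let $E$ be admissible for $H$. Then $\rho(L_E)<1$, and $\mathcal D(E,F)=H$ has a unique solution $F$, which is admissible for $H$. For each $H\ge0$ there is a unique $\hat E=\hat E(H)\ge0$ with $\mathcal D(\hat E,\hat E)=H$, and $\hat E(H)\le F\le E$. Moreover,*

$$\sum_{j\ge0}L_E^{*j}L_E^j\le\beta I,\qquad \beta=\Big(\sum_{j\ge0}\|B^j\|\Big)^2\Big(1+\sqrt{\|G\|\|E\|}\Big)^2, \tag{2.6}$$

*and consequently $\|L_E^j\|^2\le\beta(1-1/\beta)^j$.*

*Proof.* If $L_Ex=\lambda x$ with $|\lambda|\ge1$, then $\mathcal D(E,E)\ge0$ forces $K_Ex=0$. Thus $Bx=\lambda x$, and $x=0$. Hence the map $Y\mapsto Y-L_E^*YL_E$ has an order preserving inverse. The map sends $F$ to $H+K_E^*K_E$ and $E-F$ to $\mathcal D(E,E)-H$, so $0\le F\le E$. By (2.2), $\mathcal D(F,F)\ge\mathcal D(E,F)=H$.

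Repeating this step from the admissible matrix $\sum B^{*j}HB^j$ gives a solution $\hat E$ in the limit. Any solution $\hat E\ge0$ satisfies $\mathcal D(E,\hat E)\le H$, so $\hat E\le F\le E$. Since solutions are admissible, this also proves uniqueness.

Finally, $\sum_j|K_EL_E^jx|^2\le x^*Ex$ and $L_E^j=B^j-\sum_{i<j}B^{j-1-i}bK_EL_E^i$. Young's convolution inequality gives (2.6). The sum $Y$ in (2.6) satisfies $L_E^*YL_E=Y-I\le(1-1/\beta)Y$, which gives the last assertion. □

A *driven equation* consists of $B$, a matrix $G>0$, and *inputs* $H_0\ge H_1\ge\dots\ge0$. Its iterates are defined by

$$E_k=B^*\Gamma_kB+H_k,\qquad \Gamma_0=G^{-1},\quad \Gamma_{k+1}=\Gamma(E_k,E_{k+1}). \tag{2.7}$$

Thus $E_0$ is admissible for $H_0$, and $\mathcal D(E_k,E_{k+1})=H_{k+1}$. By Lemma 2.1 the iterates exist and decrease. Also $\Gamma_k\ge\Gamma(E_k,E_k)\ge\Gamma_{k+1}$.

If all inputs vanish, substitution shows that $X_k=G^{-1}+E_k$ are the iterates of Algorithm 1.1 for

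$$A=G^{-1}B,\qquad Q=G^{-1}+B^*G^{-1}B,\qquad X_+=G^{-1}. \tag{2.8}$$

Every equation with a positive gap has this form, and $\psi=(I-zB)^*G^{-1}(I-zB)$.

A driven equation has *size at most* $\kappa\ge2$ if its order and the numbers $\|G\|$, $\|G^{-1}\|$, $\sum\|B^j\|$, $\|H_0\|$ are at most $\kappa$. In that case $\|E_k\|\le\kappa^C$, and (2.2) gives

$$\|E_{k+1}\|+\|\Gamma_{k+1}\|\le\kappa^C\big(\|E_k\|^2+\|H_{k+1}\|\big). \tag{2.9}$$

## 3. An upper bound

Put $\Phi(E)=\log\det S_E$.

**Lemma 3.1.** *Let $E$ be admissible for $H$, and let $\mathcal D(E,F)=H$. Suppose that $\chi^*E\chi\le\lambda I$ on the circle, and put $\ell=1+\log(1+\lambda)$. Then*

$$\Phi(E)-\Phi(F)\ge\frac{\Phi(E)-\Phi(\hat E(H))}{\ell}.$$

*Proof.* Let $f=I+\chi^*H\chi$, $W=S_E^{1/2}U_E$ and $M=W^{-*}fW^{-1}$. By (2.4), $W^*W=I+\chi^*\mathcal D(E,E)\chi$, which lies between $f$ and $(1+\lambda)f$. So the eigenvalues $t$ of $M$ lie in $[1/(1+\lambda),1]$, where $-\log t\le\ell(1-t)$.

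We also have $f=U_{\hat E}^*S_{\hat E}U_{\hat E}$. The functions $\log|\det U_E|$ and $\log|\det U_{\hat E}|$ are harmonic in the disk and vanish at the origin. Hence $-\int\log\det M=\Phi(E)-\Phi(\hat E)$. By (2.5), $\int M=S_E^{-1/2}S_FS_E^{-1/2}$. Therefore

$$\Phi(E)-\Phi(F)=-\log\det\int M\ge\int\operatorname{tr}(I-M)\ge-\frac1\ell\int\log\det M.\qquad\square$$

*Proof of Theorem 1.3.* After a congruence, $X_+=G=I$. Then $\psi\ge\delta Q$ gives $\chi^*Q\chi\le I/\delta$, so Lemma 3.1 applies with $\lambda=1/\delta$. Since $\int\log\det\psi=0$, we have $\Phi(E_0)=\log\det Q\le m\ell$. Thus $\Phi(E_k)\le m\ell e^{-k/\ell}\le\delta/4$, and $\|E_k\|\le\delta/2$.

Moreover, $\sum B^{*j}B^j=\int\chi^*\chi\le I/\delta$. By (2.2), $\|E_{i+1}\|\le\|E_i\|^2/\delta$ for all $i$, and the result follows. □

**Corollary 3.2.** *Let a driven equation have size at most $\kappa$, and let $0<\epsilon\le1/\kappa$. If $k-j\ge C\log\kappa\log(1/\epsilon)$ and $\|H_j-H_k\|\le\epsilon$, then*

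$$\|E_k-\hat E(H_j)\|\le\kappa^C\epsilon.$$

*Proof.* Write $\hat E_i=\hat E(H_i)$. These matrices decrease, by Lemma 2.1. Lemma 3.1, with $\ell\le C\log\kappa$, therefore gives

$$\Phi(E_{i+1})-\Phi(\hat E_j)\le(1-1/\ell)\big(\Phi(E_i)-\Phi(\hat E_j)\big),\qquad i\ge j.$$

So $\Phi(E_k)\le\Phi(\hat E_j)+\epsilon$. From $\mathcal D(\hat E_k,\hat E_j)\le H_j$ and (2.6) we get $0\le\hat E_j-\hat E_k\le\kappa^C\epsilon I$. By concavity of $\Phi$,

$$\operatorname{tr}S_{E_k}^{-1}b^*(E_k-\hat E_k)b\le\Phi(E_k)-\Phi(\hat E_k)\le\kappa^C\epsilon.$$

Since $E_k\ge\hat E_k$ and $G\ge I/\kappa$, this completes the proof. □

## 4. Trees and timers

By a *tree* we mean a finite rooted tree with the following data. Each vertex $v$ carries a space $\mathbf C^{n_v}$ and a matrix $G_v>0$. The edge from $v$ to a child $v'$ carries a matrix $B_{v'}:\mathbf C^{n_v}\to\mathbf C^{n_{v'}}$.

Let $G=\bigoplus G_v$, and let $B$ be the nilpotent matrix with $(v',v)$ block $B_{v'}$. With zero inputs, this defines an equation (1.1) through (2.8). Its iterates and the matrix $Z=\sum B^{*j}G^{-1}B^j$ are block diagonal, with blocks

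$$E_k^v=\sum_{v'}B_{v'}^*\Gamma_k^{v'}B_{v'},\qquad Z^v=G_v^{-1}+\sum_{v'}B_{v'}^*Z^{v'}B_{v'}. \tag{4.1}$$

The sums are over the children of $v$. Thus the iterates at a vertex depend only on the subtree below it. The *cost* of a tree is the largest of 2, its order, $\|G\|$ and $\|Z\|$.

**Lemma 4.1.** *Let $\kappa\ge2$. If $\|G\|,\|Z\|\le\kappa$, then the gap is at least $\kappa^{-C}$, whatever the order. A tree of cost $\kappa$ has size at most $\kappa^C$.*

*Proof.* We have $I/\kappa\le G^{-1}\le Q\le Z\le\kappa I$ and $B^*ZB=Z-G^{-1}\le(1-\kappa^{-2})Z$. Hence $\sum\|B^j\|\le\kappa^C$. Now use the factorization of $\psi$. □

An *upper part* of a tree is a set of vertices which contains the parent of each of its members other than the root. The iterates on an upper part are those of a driven equation, whose inputs come from the remaining children.

A *signal* is a tree whose root has dimension one and $G_v=1$. We denote it by the sequence $\tau_k=\Gamma_k^{\rm root}$, which decreases from $\tau_0=1$. Its *weight* is $\operatorname{wt}(\tau)=Z^{\rm root}\ge1$. For $0<\eta\le1/2$, an *$\eta$-timer of length $k$* is a signal with

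$$\tau_k\ge1-\eta,\qquad \tau_{k+1+j}\le\eta2^{-j}\quad(j\ge0).$$

A single scalar vertex is a timer of length zero. We use three operations.

*Reading.* To read a vertex $v$ along a vector $x$, take the subtree at $v$ and add a scalar root with edge matrix $x$. The new signal has weight $1+x^*Z^vx$. With $h_k=x^*\Gamma_k^vx$, we have

$$1-\frac2{h_k}\le\tau_{k+1}=\frac{h_{k+1}+h_k^2}{(1+h_k)^2}\le h_k. \tag{4.2}$$

*Feeding.* Let $M\ge0$. Attach $n_v$ copies of a signal to $v$, using the rows of $M^{1/2}$ as edge matrices. This adds $\tau_kM$ to $E_k^v$ and $\operatorname{wt}(\tau)M$ to $Z^v$.

*Forming a chain.* Consider a driven equation with inputs $H_k=\sum_i\tau_k^{(i)}M_i$, where the $\tau^{(i)}$ are signals and $M_i\ge0$. Its *chain* of length $s$ is a path of $s$ vertices joined by edges $B$. Each vertex carries $G$ and is fed with these inputs. The chain is an upper part of a tree, and its size is at most $s$ times that of the equation. At each of its vertices,

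$$Z^v\le\sum_{j\ge0}B^{*j}\Big(G^{-1}+\sum_i\operatorname{wt}(\tau^{(i)})M_i\Big)B^j. \tag{4.3}$$

**Lemma 4.2.** *Let such a driven equation have size at most $\kappa$, and let $k\le\kappa$. For some $s\le\kappa^C$, the $k$th iterate at the top of the chain differs from $E_k$ by at most $\kappa^{-2}$.*

*Proof.* Number the vertices $t=1,\dots,s$ from the bottom, and put $\Delta_i^t=E_i^t-E_i$. Then $\|\Delta_i^1\|\le\kappa^C$, and $\Delta_0^t=0$ for $t\ge2$. With $L_t=(I+GE_i^t)^{-1}B$, we have

$$\|\Delta_{i+1}^{t+1}-L_t^*\Delta_{i+1}^tL_t\|\le\kappa^C\|\Delta_i^t\|.$$

A product of $j$ consecutive $L_t$ is a block of the $j$th power of the matrix $L_E$ of the chain. By Lemma 2.1 its squared norm is at most $\beta(1-1/\beta)^j$, where $\beta=\kappa^C$ does not depend on $s$.

Put $\vartheta=1-1/(2\beta)$ and $\mu_i=\max_t\vartheta^{-t}\|\Delta_i^t\|$. Summing the recurrence gives $\mu_{i+1}\le\kappa^C(1+\mu_i)$. Hence $\|\Delta_k^s\|\le\vartheta^s\kappa^{C(k+1)}$, and we can take $s\le\kappa^C$. □

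The next lemma uses quadratic convergence to produce a sharp drop at a chosen step.

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Let an upper part of a tree have size at most $\kappa$, and put $\theta=(\eta/\kappa)^{C_0}$. Suppose that on this part*

$$\|E_k\|\ge1/\kappa,\qquad \|H_{k+1+j}\|\le\theta^22^{-j}\quad(j\ge0).$$

*Then we obtain an $\eta$-timer of length $k+1$ by scaling down some edges and reading one vertex. Its weight is at most $1+\theta^{-2}\max\|Z^v\|$, the maximum being over the upper part.*

*Proof.* Let $a=\kappa^C$ be the factor in (2.9). Take $C_0$ so large that $16a\kappa\theta\le\eta^2$. Multiply all edges from vertices of the upper part to their children by $t\in[0,1]$. This does not increase the size, the inputs or $Z$. Since $E_k=0$ for $t=0$, we can choose $t$ with $\|E_k\|=\theta$. By (2.9) and induction,

$$\|E_{k+1+j}\|+\|\Gamma_{k+1+j}\|\le2a\theta^22^{-j}.$$

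By (2.2), some vertex $v$ and unit vector $x$ have $x^*\Gamma_k^vx\ge\theta/2$. Read $v$ along $2(\eta\theta)^{-1/2}x$. Then $h_k\ge2/\eta$ and $h_{k+1+j}\le\eta2^{-j}$, and (4.2) applies. □

## 5. Lengthening a signal

The *shift register* of degree $d$ is the pair $(B_1,b_1)$, where $B_1$ is the lower block shift with $d+1$ blocks and $b_1$ is the first block column of the identity. We write $\mathcal D_1$ and $\chi_1$ for the corresponding maps, so that $\chi_1(z)=(I,zI,\dots,z^dI)^T$.

By the matrix Fejér–Riesz theorem [10], a trigonometric matrix polynomial $\phi\ge0$ of degree at most $d$ equals $R^*R$ on the circle, for a matrix polynomial $R$ of degree at most $d$. Hence

$$\phi=\chi_1^*D\chi_1,\qquad D\ge0,\qquad \operatorname{tr}D=\int\operatorname{tr}\phi. \tag{5.1}$$

If $\phi\ge I$, applying this to $\phi-I$ shows that we can take $D\ge I/(d+1)$.

Wilson [12] observed that the ratio of successive scalar iterates has positive real part, and used this to keep their zeros out of the disk. We use it to limit the speed of the iteration. The function in the proof comes from the classical example $(1-z)^i$, whose modulus is bounded above and below while its argument is unbounded.

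**Lemma 5.1.** *There is an absolute constant $C_1\ge1$ such that the following holds for large $T$. Let $C_1T^2\le k\le e^T$, and let $\tau$ be a signal with $\tau_k\ge1-e^{-C_1T}$. Then there is a chain of size at most $e^{C_1T}$, fed with inputs $\tau_jM$, at whose top*

$$\|E_{k+\lfloor T^2/4\rfloor}\|\ge e^{-C_1T}.$$

*Proof.* Let $\varrho=1-e^{-T}$ and $\varphi(z)=(1-\varrho z)^{-iT}$. Then $e^{-2T}\le|\varphi|\le e^{2T}$ for $|z|<1/\varrho$. By Cauchy's estimates, its Taylor polynomial $U$ of degree $d=\lceil e^{2T}\rceil$ satisfies $|U/\varphi-1|\le1/2$ on the closed disk.

For a function without zeros on the circle, let $\omega(\cdot)$ be the increase of its argument along the upper half circle from $-1$ to $1$. We have $\omega(\varphi)\ge T^2$, so $\omega(U)\ge T^2-\pi$.

Take the shift register with scalar blocks. By (5.1), there is $H\ge0$ with $1+\chi_1^*H\chi_1=4e^{4T}|U|^2$. Let $\tilde E=\hat E(H)$, so that $\|\tilde E\|\le e^{CT}$. By (2.4), $|U_{\tilde E}/U|$ is constant on the circle. Both functions have no zeros in the disk and equal 1 at the origin. Hence $U_{\tilde E}=U$.

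Now take $B=B_1$ and $G=b_1b_1^*+\epsilon I$, where $\epsilon=e^{-C'T}$. For these data put $M=\mathcal D(\tilde E,\tilde E)\ge H$, and use the inputs $\tau_jM$. For any fixed $C'$, Corollary 3.2 gives $\|E_k-\tilde E\|\le\epsilon$ when $C_1$ is large enough.

For $j\ge k$, let $U_j$ be $U_{E_j}$ formed with $(B_1,b_1)$. Since $0\le E_j\le E_k$,

$$\mathcal D_1(E_j,E_{j+1})\ge\tau_{j+1}M-\epsilon e^{CT}I,$$

where $C$ does not depend on $C'$. For large $C'$, the left side of (2.4) is therefore positive. It follows that $\operatorname{Re}(\bar U_jU_{j+1})>0$ on the circle, so $|\omega(U_{j+1})-\omega(U_j)|<\pi$. Also $|U_k/U-1|<1$.

For $j=k+\lfloor T^2/4\rfloor$ we obtain $\omega(U_j)\ge(1-\pi/4)T^2-2\pi>\pi$. Thus $|U_j-1|\ge1$ somewhere on the circle, and $\|E_j\|\ge(d+1)^{-1/2}$. Lemma 4.2 transfers this bound, up to a factor 2, to a chain. □

**Corollary 5.2.** *For all $k\ge0$ and $0<\eta\le1/2$, there is an $\eta$-timer of length $k$ and cost at most $(e^{\sqrt k}/\eta)^C$.*

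*Proof.* We first find a signal with $\tau_k\ge1/2$ and cost at most $e^{C\sqrt k}$, for $k\ge1$. For bounded $k$, start from one vertex and read the root repeatedly along $x=3$.

Given such a signal for a large $k$, put $T=\sqrt{k/C_1}$. One reading gives $\tau_{k+1}\ge1-e^{-C_1T}$. Apply Lemma 5.1, and read the top of the chain. By (2.2) and (4.2), we get a signal which is at least $1/2$ at step $k+2+\lfloor T^2/4\rfloor$. This step lies between $(1+c)k$ and $2k$. By (4.3), the cost has been multiplied by at most $e^{C\sqrt k}$. On repetition the exponents grow geometrically, so their sum is at most a constant times the last one. Intermediate values of $k$ are covered because signals decrease.

For this signal $\|E_{k-1}\|\ge\tau_k\ge1/2$. Apply Lemmas 4.1 and 4.3 to the whole tree, which has no inputs. □

## 6. Restoring the weight

Each use of Lemma 5.1 multiplies the weight by a large factor. We now construct a signal of almost the same length whose weight does not depend on the weights of the long timers that drive it.

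By (2.4), a Newton sequence with decreasing inputs corresponds to polynomials $U_k$ for which $q_{S_k}(U_{k-1},U_k)$ decreases. We need such a sequence in which this form is very small on one vector, while a fixed linear functional of that vector remains controlled by every $U_k$.

**Lemma 6.1.** *Let $P$ be large and $1\le p\le P$. Let $e_0,\dots,e_p$ be the standard basis of $\mathbf C^{p+1}$. There are a number $1\le\Lambda\le P^C$, a vector $\sigma$, matrices $0<S_k\le P^CI$, and matrix polynomials $U_0=I,U_1,\dots,U_p$ of degree at most $P^C$ with $U_k(0)=I$, which have the following properties. Put*

$$f_k=q_{S_k}(U_{k-1},U_k)\quad(1\le k\le p),\qquad f_{p+1}=I.$$

(a) *On the circle, $f_k-f_{k+1}\ge I$ and $\|U_k^{\pm1}\|\le P^C$.*

(b) *$\frac12\le\sigma^*e_0\le1$, $\ |\sigma|^2\le p+1$, and $e_0^*f_1(1)e_0\le4\Lambda P^{-4}$.*

(c) *$\Lambda|\sigma^*x|^2\le(p+1)\,|S_k^{1/2}U_{k-1}(1)x|^2$ for all $x$ and $1\le k\le p$.*

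*Proof.* Let $\gamma=P^{-4}$, and let $\alpha>0$ be a small absolute constant. There is a real polynomial $w$ of degree at most $P^C$ with $w(0)=0$ and $w(1)\ge1-2\gamma$, such that $g=1-\operatorname{Re}w$ satisfies

$$\gamma/2\le g\le1+\alpha,\qquad |\operatorname{Im}w|\le\alpha g,\qquad |z|\le1. \tag{6.1}$$

Indeed, take $\nu>0$ small in terms of $\alpha$, and define $\varrho$ by $(1-\varrho)^\nu=\gamma$. Let $1-w$ be a Taylor polynomial of $(1-\varrho z)^\nu$ with error at most $\alpha\gamma/10$. Note that (6.1) implies $|w|\le1$.

For $x=(x_0,\dots,x_p)$ define

$$\xi_0=x_0,\qquad \xi_k=x_k+w\xi_{k-1},\qquad y_{k-1}=(1-w/2)\xi_{k-1}-2wx_k,$$

$$U_kx=(y_0,\dots,y_{k-1},\xi_k,x_{k+1},\dots,x_p).$$

Then $U_k(0)=I$ and $\|U_k\|\le P^C$. To bound the inverse, write

$$(1-w/2+2w^2)\xi_{k-1}=y_{k-1}+2w\xi_k.$$

For real $w\in[0,1]$, the coefficient on the left is greater than both $2w$ and $1/2$. By (6.1), the same holds in modulus for our values of $w$ if $\alpha$ is small. Hence $|\xi_{k-1}|\le|\xi_k|+2|y_{k-1}|$, and $\|U_k^{-1}\|\le P^C$.

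Put $\epsilon=\alpha\gamma^2$ and $S_k^\circ=\operatorname{diag}(\epsilon,\dots,\epsilon,1,2,3,\dots,3)$, with the entry 1 in position $k-1$. For $f_k^\circ=q_{S_k^\circ}(U_{k-1},U_k)$, direct computation gives

$$
\begin{aligned}
x^*f_k^\circ x={}&\epsilon\sum_{j\le k-2}|y_j|^2+g|\xi_{k-1}|^2+2|x_k|^2+3\sum_{j>k}|x_j|^2\\
&+4\operatorname{Re}\big((\bar w-w)\bar\xi_{k-1}x_k\big).
\end{aligned}\tag{6.2}
$$

The cross term has modulus at most $4\alpha(g^2|\xi_{k-1}|^2+|x_k|^2)$. In particular, $f_k^\circ\ge\epsilon U_{k-1}^*U_{k-1}\ge P^{-C}I$.

We claim that $f_k^\circ\ge f_{k+1}^\circ$ for $k<p$. Put $\zeta=g|\xi_{k-1}|$. Apart from the two cross terms and $-\epsilon|y_{k-1}|^2$, the form $x^*(f_k^\circ-f_{k+1}^\circ)x$ equals

$$
\begin{aligned}
g|\xi_{k-1}|^2&+2|x_k|^2-g|x_k+w\xi_{k-1}|^2+|x_{k+1}|^2\\
&\ge\frac{1-|w|^2}{g}\zeta^2-2|w|\zeta|x_k|+(2-g)|x_k|^2+|x_{k+1}|^2\\
&\ge(1-C\alpha)\big(\zeta^2+|x_k|^2+|x_{k+1}|^2\big).
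\end{aligned}
$$

Here we used $(1-|w|^2)/g\ge2-g-C\alpha$ and $|w|\le1-g+C\alpha$. The omitted terms have modulus at most $C\alpha(\zeta^2+|x_k|^2+|x_{k+1}|^2)$. These constants $C$ do not depend on $\alpha$, so the claim holds for small $\alpha$.

Now take $S_k=\Lambda(2-k/p)S_k^\circ$. Then $f_k-f_{k+1}\ge(\Lambda/p)f_{k+1}^\circ$ for $k<p$, and $f_p=\Lambda f_p^\circ$. So (a) holds when $\Lambda$ is a large power of $P$.

Define $\sigma^*x$ to be the value of $\xi_p$ at $z=1$, that is, $\sum_jw(1)^{p-j}x_j$. Then (b) follows from (6.2). Finally, (c) follows from $|\xi_p|\le|\xi_{k-1}|+\sum_{j\ge k}|x_j|$. □

**Lemma 6.2.** *There is an absolute constant $C_2\ge4$ such that the following holds for large $P$. Put $\eta=P^{-C_2}$ and $k_0=\lceil C_2\log^2P\rceil$. Let $k=k_0+p\le P$ with $p\ge1$, and let $\tau^{(i)}$ be an $\eta$-timer of length $k_0+i$, for $0\le i\le p$. Then there are a chain of size at most $P^C$, fed by these timers, and a unit vector $e$ at its top, such that*

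(i) $e^*\Gamma_ke\ge P^{-C}$;

(ii) $e^*\Gamma_{k+j}e\le2^{C\log^2P-j}$ *for* $j\ge0$;

(iii) $e^*Ze\le P^C\operatorname{wt}(\tau^{(0)})$.

*Proof.* We make a shift register follow the sequence of Lemma 6.1. One extra coordinate receives no input from $\tau^{(1)},\dots,\tau^{(p)}$, and we show that its error nevertheless survives.

*Step 1. The register.* Take the shift register with blocks of order $p+1$ and a degree $d\le P^C$ which bounds the degrees of the $U_i$. By (5.1), there are matrices $D_i$ with

$$\chi_1^*D_i\chi_1=f_i-f_{i+1},\qquad P^{-C}I\le D_i\le P^CI.$$

Put $\bar H_i=D_i+\dots+D_p$. Then $I+\chi_1^*\bar H_i\chi_1=f_i$.

Let $S_0=\Lambda_0(\sigma\sigma^*+I-e_0e_0^*)$. By (b), $S_0\ge c\Lambda_0I/P$. Choose $\Lambda_0\le P^C$ so that $\Sigma=(S_0-I)/(d+1)\ge10\|\bar H_1\|I$, and put

$$F_0=\operatorname{diag}\big((d+1)\Sigma,\ d\Sigma,\ \dots,\ \Sigma\big).$$

Then $b_1^*F_0B_1=0$ and $\mathcal D_1(F_0,F_0)=\operatorname{diag}(\Sigma,\dots,\Sigma)$. So $U_{F_0}=I$, and $F_0$ is admissible for $\bar H_1$. Define $F_1,\dots,F_p$ by $\mathcal D_1(F_{i-1},F_i)=\bar H_i$. By (2.5) and induction, $S_{F_i}=S_i$ and $U_{F_i}=U_i$.

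*Step 2. The extra coordinate.* We choose $\theta$, then $\epsilon\le\theta^2$, and then $\eta\le\epsilon$, each a sufficiently small fixed power of $1/P$. In Steps 2–4, $O(t)$ denotes a quantity of norm at most $P^Ct$, where $C$ is independent of these three choices. Put

$$B=(1-\epsilon)\oplus B_1,\qquad b=\begin{pmatrix}\sigma^*\\ b_1\end{pmatrix},\qquad G=bb^*+\epsilon I,\qquad \tilde E=\theta^2\oplus F_0.$$

Let $e$ be the first coordinate vector, and let $[E]$ denote $E$ without its first row and column. For the data $B,G$ we have

$$\tilde H:=\mathcal D(\tilde E,\tilde E)\ge\tilde E-B^*\tilde EB\ge0\oplus10\|\bar H_1\|I.$$

Consider the compact convex set of Hermitian tuples $(M_1,\dots,M_p)$ with $D_i/2\le M_i\le2D_i$. For such a tuple put

$$M_0=\tilde H-\Big(0\oplus\sum_{i\ge1}M_i\Big)\ge0\oplus8\|\bar H_1\|I,$$

and use the inputs

$$H_j=\tau_j^{(0)}M_0+\Big(0\oplus\sum_{i\ge1}\tau_j^{(i)}M_i\Big).$$

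The size is at most $P^C/\epsilon$. Also $H_0=\tilde H$ and $H_0-H_{k_0}=O(\eta)$. If $C_2$ is large, Corollary 3.2 gives $\|E_{k_0}-\tilde E\|\le\epsilon$ for every tuple.

*Step 3. Choice of the tuple.* Starting from $E_0'=E_{k_0}$, define, for $1\le i\le p$,

$$N_i=\mathcal D_1([E_{i-1}'],F_i),\qquad \mathcal D(E_{i-1}',E_i')=\tau^{(0)}_{k_0+i}M_0+(0\oplus N_i). \tag{6.3}$$

We claim that $E_i'$ exists and that, uniformly in $i$,

$$0\le E_i'\le E_{i-1}',\qquad E_i'=(0\oplus F_i)+O(\theta),\qquad N_i=\bar H_i+O(\theta). \tag{6.4}$$

Suppose that this holds before step $i$. Then $N_i=\bar H_i+O(\theta)$. Since $D_i\ge P^{-C}I$, the right sides in (6.3) are positive semidefinite and decreasing up to step $i$. The first of them is at most $H_{k_0}$, by the lower bound for $M_0$. Lemma 2.1 therefore gives $0\le E_i'\le E_{i-1}'\le E_0'$.

In particular, the first diagonal entries of $E'_{i-1}$ and $E_i'$ are at most $2\theta^2$. By positivity, their first rows are $O(\theta)$. When $\epsilon=0$ we have $\mathcal D(0\oplus E,0\oplus F)=0\oplus\mathcal D_1(E,F)$. Thus (6.3) gives $\mathcal D_1([E_{i-1}'],[E_i'])=N_i+O(\theta)$, that is,

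$$\Delta-L^*\Delta L=O(\theta),\qquad \Delta=[E_i']-F_i,\quad L=L_{[E_{i-1}']}.$$

This estimate uses only the bounds $0\le E_i'\le E_{i-1}'\le E_0'$. For small $\theta$, the matrix $L$ is so close to $L_{F_{i-1}}$ that the inverse of $\Delta\mapsto\Delta-L^*\Delta L$ has norm at most twice the bound (2.6) for $F_{i-1}$. Hence $\Delta=O(\theta)$, with a constant which does not depend on the constant in the induction hypothesis. This proves (6.4).

Now define Hermitian matrices $M_i'$ by

$$\sum_{i=1}^p\tau^{(i)}_{k_0+j}M_i'=N_j,\qquad 1\le j\le p.$$

The coefficient is within $\eta$ of 1 for $i\ge j$, and within $\eta$ of 0 for $i<j$. So the system is nonsingular, and $M_i'=D_i+O(\theta)$. The map $(M_i)\mapsto(M_i')$ is thus a continuous map of our convex set into itself. We choose a fixed point, by Brouwer's theorem. For this tuple, $E_{k_0+i}=E_i'$ for $0\le i\le p$.

*Step 4. Survival of the error.* In this step $S_E$, $K_E$ and $\mathcal D$ are formed with $1\oplus B_1$ and $b$. By (6.3), $\mathcal D(E_{i-1}',E_i')e=O(\epsilon)$. Write $K_{E_i'}=(K_i',K_i'')$, where $K_i'$ is the first column. Put

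$$S_i'=S_{E_i'},\qquad V_i=I+K_i''\chi_1(1),\qquad a_i=V_i^{-1}K_i',$$

$$\lambda_i=\sigma^*a_i,\qquad \mu_i=e^*E_i'e.$$

By (6.4), $S_i'=S_i+O(\theta)$, $V_i=U_i(1)+O(\theta)$ and $a_i=O(\theta)$. Since $f_i\ge2I$, the form $\phi_i(u)=q_{S_i'}(V_{i-1}u,V_iu)$ satisfies

$$|u|^2\le\phi_i(u)\le2u^*f_i(1)u.$$

Apply (2.3) with $E=E_{i-1}'$, $F=E_i'$ and $x=(t,\chi_1(1)u)$. Here $(1\oplus B_1)x+bu=x+(\sigma^*u)e$. Subtracting the case $t=0$ from the case $t=1$, we get, for $|u|\le1$,

$$q_{S_i'}\big(V_{i-1}(u+a_{i-1}),V_i(u+a_i)\big)=\phi_i(u)+2\mu_i\operatorname{Re}\sigma^*u+O(\epsilon).$$

The choices $u=-a_{i-1}$ and $u=-a_i$ give

$$\phi_i(a_{i-1})=2\mu_i\operatorname{Re}\lambda_{i-1}+O(\epsilon), \tag{6.5}$$

$$\phi_i(a_i)+|(S_i')^{1/2}V_{i-1}(a_i-a_{i-1})|^2=2\mu_i\operatorname{Re}\lambda_i+O(\epsilon). \tag{6.6}$$

For the matrix $\tilde E$ we have $S_{\tilde E}e_0=(\Lambda_0+\theta^2)(\sigma^*e_0)\sigma$ and $S_{\tilde E}K_{\tilde E}=(\theta^2\sigma,0)$. With $\lambda=\theta^2/(\Lambda_0+\theta^2)$, it follows that

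$$a_0=\frac{\lambda}{\sigma^*e_0}e_0+O(\epsilon),\qquad \lambda_0=\lambda+O(\epsilon).$$

For small $\epsilon$, (6.5) and (b) give $\mu_i\le\mu_1\le17\Lambda\lambda P^{-4}$ for $i\ge1$. Property (c) remains true for $S_i'$ and $V_{i-1}$, with an extra factor 2. Hence (6.6) gives

$$|\lambda_i-\lambda_{i-1}|^2\le CP^{-3}\lambda(|\lambda_i|+\lambda).$$

Let $R=\max_i|\lambda_i|$. Since $p\le P$, the total change in $\lambda_i$ is at most $CP^{-1/2}\sqrt{\lambda(R+\lambda)}$. For large $P$ this implies first $R\le2\lambda$, and then $|\lambda_p|\ge\lambda/2$. Using (6.6) once more,

$$|\lambda_p|^2\le(p+1)|a_p|^2\le2(p+1)\mu_p|\lambda_p|+O(\epsilon).$$

Therefore $e^*E_ke=\mu_p\ge\lambda/(20P)$.

*Step 5. The chain.* All parameters are now fixed powers of $P$. Lemma 4.2 and (2.2) give a chain satisfying (i). We have $Be=(1-\epsilon)e$, and the coefficients of $\tau^{(1)},\dots,\tau^{(p)}$ annihilate $e$. So (4.3) gives (iii).

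The inputs of the chain satisfy $\|H_{k+j}\|\le P^C2^{-j}$. Let $a$ be the factor in (2.9) for the chain. Apply Corollary 3.2 to the chain, starting from step $k+\lceil C\log P\rceil$. It shows that $\|E_i\|\le1/(4a)$ for $i\ge k+C\log^2P$. From then on,

$$\|E_{i+1}\|+\|\Gamma_{i+1}\|\le\tfrac14\|E_i\|+a\|H_{i+1}\|.$$

This proves (ii). □

## 7. The main theorem and its consequences

**Theorem 7.1.** *Let $P$ be large and $\eta=P^{-C_2}$. For every $0\le k\le P$ there is an $\eta$-timer of length $k$ with $\|G\|,\|Z\|\le P^C$ and order at most*

$$P^C\exp(Ck/\log P).$$

*Proof.* Put $T=C_3\log P$ and $s=\lfloor T^2/4\rfloor$, where $C_3\ge1$ is chosen below. For $k\le C_1T^2+k_0+s+2$, use the timers of Corollary 5.2. They have cost at most $P^C$, and they include the timer of length $k_0$.

For larger $k$, put $k'=k-s-2$. Apply Lemma 6.2 to the timers of lengths $k_0,\dots,k'$, which have already been constructed. Read the top of the chain along a suitable multiple of $e$. By (i), (ii) and (4.2), we obtain a signal with

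$$\tau_{k'+1}\ge1-e^{-C_1T},\qquad \tau_{k'+1+j}\le P^Ce^{C_1T}2^{C\log^2P-j}.$$

Lemma 5.1 now gives a second chain, with $\|E_{k-1}\|\ge e^{-C_1T}$ and

$$\|H_{k+j}\|\le P^Ce^{2C_1T}2^{C\log^2P-s-j}.$$

Here $C$ does not depend on $C_3$. Fix $C_3$ so that $s\ge(C+1)\log^2P$. For large $P$, Lemma 4.3 then applies to the second chain and gives an $\eta$-timer of length $k$.

By (iii), the bound for the weight of the intermediate signal involves only the timer of length $k_0$. By (4.3) and Lemma 4.3, the blocks $Z^v$ on the second chain and the weight of the new timer are therefore at most $P^C$, with $C$ independent of $k$. Since all the timers have such weights, (4.3) also bounds $Z^v$ by $P^C$ on the first chain. The remaining vertices belong to earlier timers and are unchanged. This proves the bound for $Z$, and the bound for $G$ is clear.

Finally, the new order is at most $P^C$ times the largest order of a timer of length at most $k-s$. Induction gives the stated bound. □

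*Proof of Theorem 1.2.* Put $P=\delta^{-c_1}$ for a small absolute constant $c_1$, and take $c\le c_1$. Let $\tau^{(i)}$ be the timer of length $i$ from Theorem 7.1. Solve

$$\sum_{i=0}^{\bar k}\tau_k^{(i)}M_i=Y_k-I,\qquad 0\le k\le\bar k.$$

The coefficient matrix is entrywise within $\eta$ of the upper triangular matrix of ones, whose inverse has row sum norm at most 2. Thus $\|M_i-(Y_i-Y_{i+1})\|\le CP^2\eta$. Since $Y_i-Y_{i+1}\ge I/P$ and $\eta\le P^{-4}$, all the $M_i$ are positive definite.

Take a root of dimension $n$ with $G_v=I$, and feed it with $\sum_i\tau_k^{(i)}M_i$. The root block of $X_k$ is then $Y_k$ for $0\le k\le\bar k$.

By Lemma 4.1 the gap is at least $P^{-C}$, and the order is at most $P^C\exp(C\bar k/\log P)$. Choose $c_1$ so that $P^C\le\delta^{-1/2}\le m^{1/2}$. Then choose $c$ so that the exponential factor is at most $m^{1/2}$. Add a block with $A=0$ and $Q=I$ to bring the order to $m$. A block diagonal congruence, equal to the identity at the root, makes $X_+=I$. □

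*Proof of Corollary 1.4.* The upper bound follows from Theorem 1.3. For the lower bound, let $c$ be as in Theorem 1.2 and let $m\le\exp(\delta^{-c/2})$. Then $\bar k=\lfloor c\log(1/\delta)\log m\rfloor$ is at most $\delta^{-c}$ for small $\delta$. Take $n=1$ and $Y_k=\bar k+3-k$ for $k\le\bar k$. Since $Y_{\bar k}=3$, we have $N(m,\delta)>\bar k$. □

The large order in this construction is due only to the copying of timers. If the equation may have several terms, the copies can be shared. Theorem 1.3 then has no analogue.

**Corollary 7.2.** *For every large integer $P$ there is an equation*

$$X+\sum_iA_i^*X^{-1}A_i=Q,$$

*with order and number of terms at most $P^C$, which has the following properties. Some $X>0$ satisfies $X+\sum_iA_i^*X^{-1}A_i\le(1-P^{-C})Q$. The only positive definite solution is $I$. Newton's method started at $Q$ has $\|X_P\|>2$.*

*Proof.* Take the tree just constructed, with $n=1$, $\bar k=P$ and $Y_k=P+3-k$, normalized so that $G=I$. Keep only one copy of each signal used in feeding. This gives an acyclic graph with at most $P^C$ edges and total dimension at most $P^C$.

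For each edge, let $A_i$ have that edge matrix as its only nonzero block. Put $Q=I+\sum A_i^*A_i$. Every solution and every Newton iterate is block diagonal and is determined from the leaves upwards. So the only solution is $I$, and the errors obey (4.1), as on the tree.

The matrix $Z$ satisfies $Z=I+\sum A_i^*ZA_i$ and $Q\le Z\le\kappa I$, with $\kappa=P^C$. Let $t=1/(4\kappa^3)$ and $X=I-tZ$. Then $X^{-1}\le I+tZ+2t^2\kappa^2I$. Hence

$$X+\sum_iA_i^*X^{-1}A_i\le Q-\frac t2I\le\Big(1-\frac{t}{2\kappa}\Big)Q.\qquad\square$$

We close with a comparison. The $k$th step of cyclic reduction [9] reproduces step $2^k-1$ of the basic fixed point iteration for (1.1). By [6, (2.1)] and the bound $\sum B^{*j}B^j\le I/\delta$ of Section 3, it reaches a fixed relative accuracy in $O(\log(1/\delta))$ steps, for every $m$. In the range of Corollary 1.4, the worst case of Newton's method is therefore worse by a factor of order at least $\log m$.

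We have not determined the order of $N(m,\delta)$ outside that range, and our results do not cover equations with gap zero.
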